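\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\left\lVert #1 \right\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Universal Resolvability on Continuous Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one resolvability codebook serves infinitely many channels with a continuous input alphabet. For countable families of channels in which the conditional moment-generating functions of the information densities have a common integrable bound, we determine the rates at which a random codebook approximates all target outputs with exponentially small error. If the bound is constant, we do the same for arbitrary codebooks. The threshold can be strictly larger than the supremum of the mutual informations. We also consider input distributions on compact subsets of $\mathbb{R}^k$ whose local dimension exists almost everywhere and has mean $d$. Almost every sequence of random codebooks of rate $R$ has limiting error at most $1-e^{-cd/R}$ on every channel with mutual information below $R$ and modulus of continuity $c/\log(1/r)$ in variational distance. No sequence of codebooks of that rate does better in the worst case.
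\end{abstract}

\section{Introduction}

A resolvability codebook is a list of channel inputs such that sending a uniformly chosen entry produces an output close to a prescribed distribution. Such codebooks are a standard route to strong secrecy~\cite{Csiszar,BlochLaneman}. In that application the channel belongs to the eavesdropper. The designer rarely knows it, and since the codebook is public, the eavesdropper may even choose its receiver after reading the codebook.

The approximation problem goes back to Wyner~\cite{Wyner} and to Han and Verdú~\cite{HanVerdu}. On finite alphabets, a random codebook of rate above the mutual information fails only with doubly exponentially small probability~\cite{Csiszar,CuffHigh}. Frey, Bjelaković and Stańczak~\cite{Frey} proved this for continuous alphabets whenever the moment-generating function of the information density is finite at a positive argument. They also found the resolvability region of continuous channels with a compact input alphabet. In these results the channel is fixed before the codebook is drawn.

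For finite alphabets, Hayashi and Matsumoto~\cite{HayashiMatsumoto} constructed secrecy codes that do not depend on the channel. The closest result to ours is due to Matsuura, Hayashi and Hsieh~\cite{Matsuura}. For a fixed finite input alphabet, they give one sequence of resolvability codebooks for all channels of small enough mutual information, even with infinite-dimensional quantum outputs. For continuous inputs, He and Yener~\cite{HeYener} treat arbitrarily varying Gaussian multi-antenna channels by discretizing the channel matrices. Some restriction on the channels is unavoidable for continuous inputs, because a channel can single out the countably many letters that a sequence of codebooks uses. A related obstruction in channel coding appears in~\cite[Example~3]{LomnitzFeder}.

\emph{We ask what remains of the results of~\cite{Frey} when the channel is chosen after the codebook.} For countable families that satisfy a uniform version of the moment condition of~\cite{Frey}, Theorem~\ref{thm:random} identifies the rates at which the doubly exponential bound holds for all members at once. The answer involves only single channel uses and needs no parametrization or continuity. Theorem~\ref{thm:optimal} treats arbitrary codebooks under a stronger moment condition, and Example~\ref{ex:gap} shows that universality can cost rate. Theorem~\ref{thm:continuous} deals with continuous channels on compact subsets of $\mathbb{R}^k$. For input distributions of positive dimension, it shows that continuity does not suffice and that the critical modulus of continuity is $1/\log(1/r)$. It also gives the exact worst-case limiting error at that modulus.

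The families we consider need not have finite nets, so the usual union bound over channels is not available. We use two substitutes. Lemma~\ref{lem:container} dominates each relevant function by one that is determined by a few letters of the codebook. It is modeled on the container method~\cite{KleitmanWinston}, in particular on~\cite[Theorem~B]{CamposSamotij}, and we combine it with the conditioning argument of sample compression~\cite{LittlestoneWarmuth}. Lemma~\ref{lem:sampling} shrinks the output alphabet by sampling, in the manner of the likelihood encoder of~\cite{CuffSynthesis}. Doubly exponential bounds then follow from bounded differences, as in~\cite{TahmasbiBloch}.

\section{Preliminaries}

All alphabets are Polish spaces with their Borel $\sigma$-algebras, and logarithms are natural. A \emph{channel} is a stochastic kernel $K$ from the input alphabet $\X$ to an output alphabet that may depend on $K$. Each channel comes with a \emph{target distribution} $Q_K$ on its output alphabet. For a finite signed measure $\nu$, we write $\nu g:=\int g\,d\nu$ and $\nu K:=\int K(x,\cdot)\,\nu(dx)$, and $\tv{\nu}$ is half the total mass of $|\nu|$. The mutual information of $K$ under the input distribution $P$ is $I(P,K)$.

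A \emph{codebook} of block length $n$ and rate $R>0$ is an array $\C=(x_{m,j})$ of input letters with $1\le m\le M:=\lceil e^{nR}\rceil$ and $1\le j\le n$. Its rows $x_m$ are the codewords. We denote the empirical distributions of the rows, of the $j$th column and of all $nM$ letters by $P_\C$, $P_{\C,j}$ and $\bar P_\C$. For a tuple of channels $\bK=(K_1,\dots,K_n)$, let
\[
\Delta(\C,\bK):=\tv{P_\C(K_1\otimes\dots\otimes K_n)-Q_{K_1}\otimes\dots\otimes Q_{K_n}}.
\]
We write $\Delta(\C,K)$ if all entries equal $K$. A \emph{random codebook} has i.i.d.\ letters with distribution $P$. If a function $H(\C)$ changes by at most $a/M$ when one codeword is replaced, the bounded differences inequality~\cite{McDiarmid} gives
\begin{equation}\label{eq:mcd}
\Pr(H>\E H+\delta)\le\exp(-2M\delta^2/a^2).
\end{equation}
This applies with $a=1$ to $\Delta(\cdot,\bK)$ and to countable suprema of such functions.

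Let $\hat P_N$ be the empirical distribution of i.i.d.\ samples $Z_1,\dots,Z_N$ from $P$. If $P$ is supported on $N'$ points, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:emp}
\E\tv{\hat P_N-P}\le\sqrt{N'/N}.
\end{equation}
The expectation of a convex function of $\hat P_N$ is nonincreasing in $N$, because $\hat P_{N+1}$ is the average of the empirical distributions obtained by leaving out one sample.

A \emph{family} is a nonempty countable set $\W$ of channels such that each $K(x,\cdot)$ has a jointly measurable density $f_K(x,\cdot)$ with respect to $Q_K$. The \emph{information density} is $i_K:=\log f_K$. For $t\in(0,1]$, we define
\[
D_K(x):=\int i_K(x,y)\,K(x,dy),\qquad
b_t(x):=\sup_{K\in\W}\int e^{t\,i_K(x,y)}\,K(x,dy).
\]
Then $D_K\ge0$ and $b_t\ge1$. Since $f\log^2f\le1$ for $f\in[0,1]$ and $u^2e^{tu/2}\le3t^{-2}e^{tu}$ for $u\ge0$, we have
\begin{equation}\label{eq:moment}
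\int i_K(x,y)^2\max\big(1,e^{t\,i_K(x,y)/2}\big)\,K(x,dy)\le\kappa\,b_t(x),\qquad\kappa:=1+3/t^2.
\end{equation}
Finally, let
\[
\Gamma_N(P):=\E\sup_{K\in\W}\tv{\hat P_NK-Q_K},\qquad
I_N(P):=\E\sup_{K\in\W}\hat P_ND_K .
\]
Both sequences are nonincreasing, and we put $I_\infty(P):=\lim_N I_N(P)$.

\section{Universal Resolvability Region}

Given a family $\W$ and an input distribution $P$, we call $R>0$ \emph{achievable by random coding} if there are $\gamma_1,\gamma_2>0$ such that the random codebook of rate $R$ satisfies
\begin{equation}\label{eq:goal}
\Pr\Big(\sup_{K\in\W}\Delta(\C,K)>e^{-\gamma_1n}\Big)\le\exp(-e^{\gamma_2n})
\end{equation}
for all large $n$. Let $\mathcal{S}_{\W,P}$ be the closure of the set of these rates. For a single channel, (\ref{eq:goal}) is the conclusion of~\cite[Theorem~2]{Frey}.

\begin{theorem}\label{thm:random}
Let $\W$ be a family and $P$ an input distribution with $Pb_t<\infty$ for some $t\in(0,1]$. Then
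\[
\mathcal{S}_{\W,P}=
\begin{cases}
[I_\infty(P),\infty)&\text{if }\Gamma_N(P)=O(N^{-\alpha})\text{ for some }\alpha>0,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
\end{theorem}

We call $R>0$ \emph{achievable} if there are $\gamma>0$ and, for all large $n$, codebooks $\C_n$ of block length $n$ and rate $R$ with $\sup_{K\in\W}\Delta(\C_n,K)\le e^{-\gamma n}$. The \emph{universal resolvability region} $\mathcal{S}_\W$ is the closure of the set of these rates.

\begin{theorem}\label{thm:optimal}
Let $\W$ be a family for which $b_t$ is bounded for some $t\in(0,1]$. Let $G_{N,\alpha}$ be the set of input distributions $P$ that are supported on at most $N$ points and satisfy $\sup_{K\in\W}\tv{PK-Q_K}\le N^{-\alpha}$. Then, with $\inf\emptyset=\infty$,
\[
\mathcal{S}_\W=\{R\in\mathbb{R}:R\ge J\},\qquad
J:=\inf_{\alpha>0}\ \limsup_{N\to\infty}\ \inf_{P\in G_{N,\alpha}}\ \sup_{K\in\W}PD_K .
\]
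\end{theorem}

The inclusions ``$\supseteq$'' follow from Theorem~\ref{thm:direct} in Section~\ref{sec:direct}, and the reverse inclusions from Theorem~\ref{thm:converse} in Section~\ref{sec:converse}. The proofs show that both regions stay the same if the channel may change within $\W$ from one letter to the next.

If $P$ has full support on a finite alphabet and $Q_K=PK$, then (\ref{eq:emp}) gives $\Gamma_N(P)=O(N^{-1/2})$ and $I_\infty(P)=\sup_KI(P,K)$. On a continuous alphabet, either statement can fail.

\begin{example}\label{ex:gap}
Let $\X=\{\pm1\}^{\mathbb{N}}$, let $P$ be uniform and fix $\theta\in(0,1)$. For $j\ge1$ and nonempty $S\subseteq\{\pm1\}^j$ with $|S|\le\theta2^j$, consider the following channel. It outputs a table $y\in\{\pm1\}^S$ of independent fair signs, except that the entry at the address $(x_1,\dots,x_j)$ is set to $x_{j+1}$ if this address lies in $S$. The target $Q_K=PK$ is uniform, $b_t\le2$, and $D_K(x)$ is $\log2$ if the address lies in $S$ and $0$ otherwise. For the family $\W$ of these channels,
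\[
\sup_{K\in\W}I(P,K)\le\theta\log2,\qquad\text{but}\qquad\mathcal{S}_\W=\mathcal{S}_{\W,P}=[\log2,\infty).
\]
Indeed, on every finite set of inputs some $D_K$ is identically $\log2$. Hence $I_\infty(P)=\log2$ and $J\ge\log2$. Since $\mathcal{S}_{\W,P}\subseteq\mathcal{S}_\W$, it remains to bound $\Gamma_N(P)$. The density of $\hat P_NK$ is $1+\sum_{a\in S}\hat c_ay_a$, where $\hat c_a:=\int x_{j+1}1_{(x_1,\dots,x_j)=a}\,\hat P_N(dx)$. Thus
\[
\tv{\hat P_NK-Q_K}^2\le v_j:=\sum_{a\in\{\pm1\}^j}\hat c_a^2\le1,\qquad\E v_j=1/N .
\]
Let $j_0:=\lceil3\log_2N\rceil$. With probability at least $1-1/N$, the samples have distinct prefixes of length $j_0$, and then $v_j=1/N$ for all $j\ge j_0$. So $\Gamma_N(P)^2\le\E\sup_jv_j\le(j_0+2)/N$.

In contrast, consider the channels that output $1_A(x)$ for a clopen set $A$ with $P(A)=1/2$, with uniform targets. Every finite set lies in such an $A$, so both regions are empty.
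\end{example}

We now turn to continuous channels, without any countability or moment condition. Let $\X\subseteq\mathbb{R}^k$ be compact and let $\ball(x,r)$ denote closed balls. Assume that the \emph{local dimension}
\[
\dim(P,x):=\lim_{r\to0}\frac{\log P(\ball(x,r))}{\log r}
\]
exists for $P$-almost every $x$, and let $\dim P\in[0,k]$ be its mean. If $P$ is absolutely continuous with weight $p$ and discrete with weight $1-p$, then $\dim P=pk$, which is Rényi's information dimension~\cite{Renyi}. We measure the continuity of a channel by
\[
c(K):=\limsup_{r\to0}\ \log(1/r)\sup_{|x-x'|\le r}\tv{K(x,\cdot)-K(x',\cdot)} .
\]
The equation $c(K)=0$ is the Dini--Lipschitz condition. It holds for every channel that is Hölder continuous in variational distance.

\begin{theorem}\label{thm:continuous}
Let $\X\subseteq\mathbb{R}^k$ be compact, suppose that the local dimension of $P$ exists almost everywhere, and let $R>0$. Give every channel the target $Q_K=PK$.

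(a) With probability one, a sequence $(\C_n)_{n\ge1}$ of random codebooks of rate $R$ satisfies
\[
\limsup_{n\to\infty}\Delta(\C_n,K)\le1-\exp\Big(-\frac{c(K)\dim P}{R}\Big)
\]
simultaneously for all channels $K$ with $I(P,K)<R$ and $c(K)<\infty$.

(b) Let $(\C_n)$ be any codebooks of rate $R$, indexed by an infinite set of block lengths, and let $c\in(0,\infty)$ and $\theta\in(0,1)$. There is a channel $K$ with countable output alphabet, $c(K)\le c$, $\E e^{i_K(X,Y)/2}\le1+\theta$ and $I(P,K)\le2\theta$ such that
\[
\limsup_{n\to\infty}\Delta(\C_n,K)\ge1-\exp\Big(-\frac{c\dim P}{R}\Big).
\]
If $\dim P>0$ and the requirement $c(K)\le c$ is relaxed to continuity in variational distance, the limit superior can be made equal to $1$.
\end{theorem}

\begin{remark}
For $2\theta<R$, each channel in (b) satisfies the hypotheses of both Theorems~1 and~2 of~\cite{Frey}. So almost every sequence of random codebooks works for any one of these channels, but if $\dim P>0$, no sequence works for all of them. Note also that the bound in (a) does not depend on how close $I(P,K)$ is to $R$.
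\end{remark}

\section{Direct Results}\label{sec:direct}

The direct parts of Theorems~\ref{thm:random} and~\ref{thm:optimal} rest on a bound for $n$ channel uses in terms of one.

\begin{theorem}\label{thm:direct}
Let $t\in(0,1]$, $B\ge1$ and $R>\eta>0$. There are $\beta,\gamma>0$ and $n_0$, depending only on these numbers, with the following property. If $n\ge n_0$ and $N=\lceil e^{\beta n}\rceil$, and if a family $\W$ and an input distribution $P$ satisfy $Pb_t\le B$ and $I_N(P)\le R-\eta$, then the random codebook of rate $R$ satisfies
\[
\Big(\E\sup_{\bK\in\W^n}\Delta(\C,\bK)\Big)^2\le2(B+1)\,n\,\Gamma_N(P)^{t/(1+t)}+e^{-\gamma n}.
\]
\end{theorem}

The exact constant in Theorem~\ref{thm:continuous} requires a second bound, which handles finite input alphabets almost as large as the codebook. For an integer $T\ge1$ and independent $X\sim P$ and $Y_1,\dots,Y_T\sim Q_K$, let
\[
\sigma_T(K):=\E\Big|\frac1T\sum_{l=1}^Tf_K(X,Y_l)-1\Big| .
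\]

\begin{theorem}\label{thm:finite}
Let $P$ have full support on an alphabet of at most $N$ letters, give every channel the target $Q_K=PK$, and let $T\ge1$ be an integer and $\delta\in(0,1)$. Outside an event of probability at most
\[
(3nT/\delta)^{nNT}e^{-2M\delta^2}+e^{-2M\delta^2/n^2},
\]
the random codebook satisfies, for all tuples $\bK$ of channels with arbitrary output alphabets,
\[
\Delta(\C,\bK)\le\E\Delta(\cdot,\bK)+2\sum_{j=1}^n\sigma_T(K_j)+2n\sqrt{N/M}+6\delta .
\]
\end{theorem}

We begin with Theorem~\ref{thm:direct} and, as in~\cite{Frey}, separate a typical from an atypical part. Fix $L,\Lambda\ge1$, a codebook $\C$ and $\bK\in\W^n$. Put
\[
F_m(y^n):=\prod_{j=1}^nf_{K_j}(x_{m,j},y_j)
\]
if this product is at most $L$ and each factor is at most $\Lambda$, and $F_m(y^n):=0$ otherwise. With $Q:=Q_{K_1}\otimes\dots\otimes Q_{K_n}$, the \emph{atypical mass} is $\tau(\C,\bK):=1-\frac1M\sum_mQF_m$. Both parts will be controlled by quantities of the form
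\[
U_L(\C,\G):=\sup_{g_1,\dots,g_n\in\G}\ \frac1M\sum_{m=1}^M\min\Big(L,\prod_{j=1}^ng_j(x_{m,j})\Big),
\]
where $\G$ is a countable class of measurable functions $\X\to[0,\Lambda]$. For such a class, we write $\mu_N(\G):=\E\sup_{g\in\G}\hat P_Ng$.

\begin{lemma}[Atypical part]\label{lem:atypical}
For $s\in(0,t/2]$, there is a class $\G_1$ with $\mu_N(\G_1)\le1+sI_N(P)+\kappa s^2Pb_t/2$ such that for all $\C$ and $\bK\in\W^n$,
\[
\tau(\C,\bK)\le n\Lambda^{-t}\,\bar P_\C b_t+L^{-s}U_{L^s}(\C,\G_1).
\]
\end{lemma}
\begin{proof}
Let $\G_1$ consist of the functions $h_K(x):=\int\min(f_K(x,y),\Lambda)^sK(x,dy)$ for $K\in\W$. Taylor's theorem and (\ref{eq:moment}) give $h_K\le1+sD_K+\kappa s^2b_t/2$, which bounds $\mu_N(\G_1)$.

The number $1-QF_m$ is the probability, when $x_m$ is sent, that a factor exceeds $\Lambda$ or the product exceeds $L$. By Markov's inequality, the $j$th factor exceeds $\Lambda$ with probability at most $\Lambda^{-t}b_t(x_{m,j})$. The probability that no factor does so while the product exceeds $L$ is at most $\min(1,L^{-s}\prod_jh_{K_j}(x_{m,j}))$. Averaging over $m$ proves the claim.
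\end{proof}

\begin{lemma}[Typical part]\label{lem:typical}
There is a class $\G_2$ with $\mu_N(\G_2)\le1+\Lambda\Gamma_N(P)$ such that for all $\C$ and $\bK\in\W^n$,
\[
\Delta(\C,\bK)^2\le U_L(\C,\G_2)-1+2\tau(\C,\bK).
\]
\end{lemma}
\begin{proof}
For $K\in\W$, consider the measurable functions $\phi$ on the output alphabet with $0\le\phi\le\Lambda$ and $Q_K\phi\le1$, and put $g_{K,\phi}(x):=\int\phi(y)K(x,dy)$. Then
\[
\hat P_Ng_{K,\phi}\le1+\Lambda\tv{\hat P_NK-Q_K}.
\]
Let $\G_2$ consist of the $g_{K,\phi}$, where for each $K$ the function $\phi$ ranges over a countable $L^1(Q_K)$-dense subset of these functions. Since $K(x,\cdot)\ll Q_K$, every $g_{K,\phi}$ is a pointwise limit of members of $\G_2$.

Fix $m'$ and let $\phi_j:=\min(f_{K_j}(x_{m',j},\cdot),\Lambda)$. We have $Q(F_mF_{m'})\le L$ because $F_m\le L$ and $QF_{m'}\le1$. We also have $Q(F_mF_{m'})\le\prod_jg_{K_j,\phi_j}(x_{m,j})$ because $F_{m'}(y^n)\le\prod_j\phi_j(y_j)$. Averaging over $m$ and then over $m'$ shows that $F:=\frac1M\sum_mF_m$ satisfies $Q(F^2)\le U_L(\C,\G_2)$. The output induced by $\C$ has $Q$-density at least $F$. Therefore
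\[
\Delta(\C,\bK)^2\le\big(Q[1-F]^+\big)^2\le Q\big((1-F)^2\big)=Q(F^2)-1+2\tau(\C,\bK).\qedhere
\]
\end{proof}

It remains to bound $U_L$. In our application $L$ can be far larger than $N$, so the main term of the bound must not depend on $L$.

\begin{lemma}[Products]\label{lem:product}
Let $\G$ be a countable class of measurable functions $\X\to[0,\Lambda]$, and let $N\ge1$ and $\eps\in(0,1]$. Then the random codebook satisfies
\[
\E U_L(\C,\G)\le(1+\eps)\big(\mu_N(\G)+2\eps\big)^n+\frac{2nN\Lambda L}{\eps^2M}\log\frac{3M\Lambda}{\eps}.
\]
\end{lemma}

For the proof, call a finite set $\varphi$ of pairs $(x,v)$ with $x\in\X$ and $v\in\eps\mathbb{Z}\cap[0,\Lambda]$ a \emph{fingerprint}.

\begin{lemma}\label{lem:container}
In the setting of Lemma~\ref{lem:product}, one can assign to each fingerprint $\varphi$ a function $u_\varphi\ge0$ on $\X$, jointly measurable in its argument and the points of $\varphi$, such that:

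(i) $Pu_\varphi\le\mu_N(\G)+2\eps$ for every $\varphi$.

(ii) For every $g\in\G$ and finite $S\subseteq\X$, there is a fingerprint $\varphi$ with points in $S$ and $|\varphi|\le N\Lambda/\eps$ such that $g\le u_\varphi$ on $S$.
\end{lemma}
\begin{proof}
Let $\G_\varphi:=\{g\in\G:g(x)\ge v\text{ for all }(x,v)\in\varphi\}$. With the convention $\sup\emptyset=0$, define
\[
\Phi_N(\varphi):=\E\sup_{g\in\G_\varphi}\sum_{l=1}^Ng(Z_l),\qquad
u_\varphi(x):=\E\sup_{g\in\G_\varphi}\Big(g(x)+\sum_{l=1}^Ng(Z_l)\Big)-\Phi_N(\varphi)+2\eps .
\]
Measurability holds because $\G$ is countable. Since $\Phi_N(\varphi)/N$ is nonincreasing in $N$,
\[
Pu_\varphi=\Phi_{N+1}(\varphi)-\Phi_N(\varphi)+2\eps\le\Phi_N(\varphi)/N+2\eps\le\mu_N(\G)+2\eps .
\]

For (ii), let $v(x):=\eps\lfloor g(x)/\eps\rfloor$ and start from $\varphi=\emptyset$. As long as there is an $x\in S$ for which adding $(x,v(x))$ to $\varphi$ lowers $\Phi_N$ by more than $\eps$, add this pair. Since $0\le\Phi_N\le N\Lambda$, the process stops after at most $N\Lambda/\eps$ steps. Now let $x\in S$ and $\varphi':=\varphi\cup\{(x,v(x))\}$. The class $\G_{\varphi'}\subseteq\G_\varphi$ contains $g$, and all its members are at least $v(x)$ at $x$. Restricting the supremum to this class gives
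\[
u_\varphi(x)\ge v(x)+\Phi_N(\varphi')-\Phi_N(\varphi)+2\eps\ge v(x)+\eps\ge g(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\ell:=\lfloor N\Lambda/\eps\rfloor$ and $a:=(\mu_N(\G)+2\eps)^n$. A \emph{pattern} $\pi$ specifies for each column $j$ a set of at most $\ell$ pairs $(m,v)$ with $1\le m\le M$ and $v\in\eps\mathbb{Z}\cap[0,\Lambda]$. There are at most $(3M\Lambda/\eps)^{n\ell}$ patterns. Replacing $(m,v)$ by $(x_{m,j},v)$ turns $\pi$ into fingerprints $\varphi_1,\dots,\varphi_n$. Let
\[
\Sigma_\pi:=\sum_{m\text{ not occurring in }\pi}\min\Big(L,\prod_{j=1}^nu_{\varphi_j}(x_{m,j})\Big).
\]
At most $n\ell$ indices $m$ occur in a pattern. So Lemma~\ref{lem:container}(ii), applied to each column, yields
\[
M\,U_L(\C,\G)\le n\ell L+\max_\pi\Sigma_\pi .
\]

Fix $\pi$ and condition on the codewords that occur in it. This fixes the fingerprints. The terms of $\Sigma_\pi$ are then independent, lie in $[0,L]$, and have mean at most $a$ by Lemma~\ref{lem:container}(i). Since $e^{\eps z}\le1+\eps(1+\eps)z$ for $z\in[0,1]$, we obtain $\E e^{\eps\Sigma_\pi/L}\le\exp(\eps(1+\eps)aM/L)$. By Jensen's inequality,
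\[
\E\max_\pi\Sigma_\pi\le\frac L\eps\log\sum_\pi\E e^{\eps\Sigma_\pi/L}\le(1+\eps)aM+\frac{n\ell L}{\eps}\log\frac{3M\Lambda}{\eps}.
\]
The last term is at least $n\ell L$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
We choose $\beta:=\eta/10$, write $\Gamma:=\Gamma_N(P)$, and set
\[
\eps:=e^{-\beta n},\quad L:=e^{n(R-\eta/2)},\quad
\Lambda:=\min\big(\Gamma^{-1/(1+t)},e^{\beta n}\big),\quad
s:=\min\Big(\frac t2,\frac{\eta}{2\kappa B}\Big).
\]
We may assume $\xi:=n\Gamma^{t/(1+t)}\le1/2$, since the claim is trivial otherwise. Note that $n\Lambda\Gamma\le\xi$ and $n\Lambda^{-t}\le\xi+ne^{-t\beta n}$. Because $L/M\le e^{-5\beta n}$, the last term in Lemma~\ref{lem:product} is $O(n^2e^{-\beta n})$. Here and below, the implied constants depend only on $t,B,R,\eta$.

For $n$ so large that $3n\eps\le1/2$, Lemma~\ref{lem:product} gives
\[
\E U_L(\C,\G_2)\le e^{\xi+3n\eps}+O(n^2e^{-\beta n})\le1+2\xi+O(n^2e^{-\beta n}).
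\]
The choice of $s$ ensures $\mu_N(\G_1)\le1+s(R-3\eta/4)$. So Lemma~\ref{lem:atypical} and Lemma~\ref{lem:product}, the latter with $L^s$ in place of $L$, give
\[
\E\sup_{\bK}\tau(\C,\bK)\le B\xi+Bne^{-t\beta n}+e^{-s\eta n/4+3n\eps}+O(n^2e^{-\beta n}).
\]
Inserting both bounds into Lemma~\ref{lem:typical} and using Jensen's inequality proves the theorem for any positive $\gamma<\min(t\beta,s\eta/4)$.
\end{proof}

\begin{proof}[Proof of ``$\supseteq$'' in Theorems~\ref{thm:random} and~\ref{thm:optimal}]
Suppose $R>I_\infty(P)$ and $\Gamma_N(P)=O(N^{-\alpha})$. Theorem~\ref{thm:direct} gives $\E\sup_\bK\Delta(\C,\bK)\le e^{-\gamma'n}$ for some $\gamma'>0$ and all large $n$. Then (\ref{eq:mcd}) with $\delta=e^{-\gamma_1n}/2$ yields (\ref{eq:goal}) for $\gamma_1<\min(\gamma',R/2)$ and $\gamma_2<R-2\gamma_1$.

Now suppose $b_t\le B$ and $R>J$. Choose $\alpha,\eta>0$ such that the limit superior in the definition of $J$ is below $R-2\eta$. Let $\beta$ and $N$ be as in Theorem~\ref{thm:direct} and put $N':=\lceil e^{\beta n/2}\rceil$. For large $n$ there is a $P\in G_{N',\alpha}$ with $\sup_KPD_K\le R-2\eta$. By (\ref{eq:moment}) we have $0\le D_K\le\sqrt{\kappa B}$, so (\ref{eq:emp}) gives
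\[
I_N(P)\le R-2\eta+\sqrt{\kappa BN'/N},\qquad\Gamma_N(P)\le(N')^{-\alpha}+\sqrt{N'/N}.
\]
Hence Theorem~\ref{thm:direct} applies for large $n$, and $\E\sup_\bK\Delta(\C,\bK)$ is exponentially small. Some codebook does at least as well as the mean.
\end{proof}

For Theorem~\ref{thm:finite}, we replace arbitrary channels by channels with $T$ outputs. Let $H(\C):=\sum_j\tv{P_{\C,j}-P}$.

\begin{lemma}\label{lem:sampling}
In the setting of Theorem~\ref{thm:finite}, for every tuple $\bK$ there is a random tuple $\bV$ of channels with output alphabet $\{1,\dots,T\}$ such that every codebook satisfies
\[
\big|\Delta(\C,\bK)-\E_\bV\Delta(\C,\bV)\big|\le\sum_{j=1}^n\sigma_T(K_j)+H(\C).
\]
\end{lemma}
\begin{proof}
Draw independent $Y_{j,l}\sim Q_{K_j}$ for $j\le n$ and $l\le T$. Put $\tilde V_j(x,\{l\}):=f_{K_j}(x,Y_{j,l})/T$, and let $s_j(x)$ be the total mass of $\tilde V_j(x,\cdot)$. Let $V_j(x,\cdot):=\tilde V_j(x,\cdot)/s_j(x)$, or the uniform distribution if $s_j(x)=0$. With $\nu:=P_\C-P^{\otimes n}$, we have
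\[
\tv{\nu(\tilde V_1\otimes\dots\otimes\tilde V_n)}=\frac1{T^n}\sum_{l_1,\dots,l_n}\frac12\Big|\sum_{x^n}\nu(\{x^n\})\prod_jf_{K_j}(x_j,Y_{j,l_j})\Big| .
\]
Each term of the outer sum has expectation $\Delta(\C,\bK)$, and therefore so does the left side. The left side differs from $\Delta(\C,\bV)=\tv{\nu(V_1\otimes\dots\otimes V_n)}$ by at most
\[
\frac12\int\Big|\prod_js_j(x_j)-1\Big|\,(P_\C+P^{\otimes n})(dx^n).
\]
For fixed $x^n$, the $s_j(x_j)$ are independent and nonnegative with mean $1$. Telescoping gives $\E|\prod_js_j(x_j)-1|\le\sum_je_j(x_j)$, where $e_j(x):=\E|s_j(x)-1|\in[0,2]$. The lemma follows since $Pe_j=\sigma_T(K_j)$ and $P_{\C,j}e_j\le Pe_j+2\tv{P_{\C,j}-P}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $q:=\lceil nT/\delta\rceil$. Every distribution on $T$ points is within variational distance $\delta/n$ of one whose values are multiples of $1/q$. Rounding a tuple $\bV$ in this way changes $\Delta(\C,\bV)$ by at most $2\delta$ for every $\C$. There are at most $(q+1)^{nNT}\le(3nT/\delta)^{nNT}$ rounded tuples. We apply (\ref{eq:mcd}) to each of them, and with $a=n$ to $H$. Outside an event of the stated probability, we obtain $H(\C)\le\E H+\delta$ and
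\[
\Delta(\C,\bV)\le\E\Delta(\cdot,\bV)+5\delta\quad\text{for all tuples $\bV$ with $T$ outputs.}
\]
Given $\bK$, we average this inequality over the random tuple from Lemma~\ref{lem:sampling} and apply that lemma on both sides. This gives
\[
\Delta(\C,\bK)\le\E\Delta(\cdot,\bK)+2\sum_j\sigma_T(K_j)+2\E H+6\delta .
\]
Finally, $\E H\le n\sqrt{N/M}$ by (\ref{eq:emp}).
\end{proof}

To pass to continuous inputs, we partition the alphabet. Let $\lambda(0):=0$, let $\lambda(r):=1/\log(1/r)$ for $0<r\le e^{-2}$, and let $\lambda(r):=1/2$ for $r\ge e^{-2}$. This function is nondecreasing and concave.

\begin{lemma}\label{lem:partition}
In the setting of Theorem~\ref{thm:continuous}, there are Borel partitions of $\X$, one for each $N$, into at most $N(1+\log^2N)$ cells of diameter $O(N^{-1/k})$ such that the cell $[x]_N$ containing $x$ satisfies
\[
\limsup_{N\to\infty}\ \log N\int\lambda(\diam[x]_N)\,P(dx)\le\dim P .
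\]
\end{lemma}
\begin{proof}
Cover $\X$ by at most $N$ balls of radius $O(N^{-1/k})$. For each integer $1\le l\le\log^2N$, also take a maximal collection of disjoint balls of radius $e^{-l}$ and probability at least $1/N$, and double their radii. Each collection has at most $N$ members. Order all the resulting balls by increasing radius and assign each point to the first ball that contains it.

Let $a>\dim(P,x)$ and $l:=\lfloor(\log N)/a\rfloor$. For large $N$, we have $1\le l\le\log^2N$ and $P(\ball(x,e^{-l}))\ge e^{-la}\ge1/N$. By maximality, $x$ lies in one of the balls of radius $2e^{-l}$, so $\diam[x]_N\le4e^{-l}$. Hence $\limsup_N\lambda(\diam[x]_N)\log N\le\dim(P,x)$ almost everywhere. The diameter bound makes these functions uniformly bounded, so the reverse Fatou lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}(a)]
Fix $\eta\in(0,R)$. At block length $n$, we use the partition from Lemma~\ref{lem:partition} with $N:=\lceil e^{n(R-\eta)}\rceil$ and write $\lambda_n(x):=\lambda(\diam[x]_N)$. Then $\sup_x\lambda_n(x)=O(1/n)$. Replacing each letter of $\C_n$ by its cell gives a random codebook $[\C_n]$ over the cells of positive probability.

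We apply Theorem~\ref{thm:finite} to $[\C_n]$ with $T:=\lceil e^{\eta n/2}\rceil$ and $\delta:=1/n$. The number of cells times $T$ is at most $e^{n(R-\eta/2)+o(n)}$, so the exceptional probabilities are summable. By (\ref{eq:mcd}), so are the probabilities that $n\bar P_{\C_n}\lambda_n>nP\lambda_n+1/n$. Thus, almost surely, the conclusion of Theorem~\ref{thm:finite} holds for all large $n$ and
\begin{equation}\label{eq:cells}
\limsup_{n\to\infty}\,n\bar P_{\C_n}\lambda_n\le\frac{\dim P}{R-\eta}.
\end{equation}
This event does not refer to any particular channel, and we assume from now on that it occurs.

Let $I(P,K)<R$ and $c(K)<c'<\infty$. Let $\bar K$ be the channel on the cells that averages $K(x,\cdot)$ over each cell with respect to $P$. Its target is again $Q_K$. Conditioning on the cells and applying Jensen's inequality gives
\[
\E\Delta([\C_n],\bar K)\le\E\Delta(\C_n,K),\qquad\sigma_T(\bar K)\le\sigma_T(K).
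\]
For a fixed channel with $I(P,K)<R$, the distance $\Delta(\C_n,K)$ tends to $0$ in probability~\cite[Theorem~4]{Frey}, and hence in mean. To bound $\sigma_T(K)$, we split $f_K$ according to whether it exceeds $\sqrt T$. The lower part has second moment at most $\sqrt T$ under $Q_K$, so
\[
\sigma_T(K)\le T^{-1/4}+2\Pr\big(i_K(X,Y)>\eta n/4\big),
\]
where $(X,Y)$ is the input-output pair of $K$. This is $o(1/n)$ because $i_K(X,Y)$ is integrable. Theorem~\ref{thm:finite} therefore gives $\Delta([\C_n],\bar K)\to0$.

For large $n$, we have $\tv{K(x,\cdot)-\bar K([x]_N,\cdot)}\le c'\lambda_n(x)$ on all cells of positive probability. Coupling the two channels letter by letter and then using the concavity of $1-e^{-u}$, we get
\begin{align*}
\Delta(\C_n,K)-\Delta([\C_n],\bar K)&\le\frac1M\sum_{m=1}^M\Big(1-\prod_{j=1}^n\big(1-c'\lambda_n(x_{m,j})\big)\Big)\\
&\le1-\exp\big(-c'n\bar P_{\C_n}\lambda_n-O(1/n)\big).
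\end{align*}
We insert (\ref{eq:cells}), let $c'$ decrease to $c(K)$, and let $\eta$ tend to $0$ along a sequence.
\end{proof}

\section{Converse Results}\label{sec:converse}

The converse parts of Theorems~\ref{thm:random} and~\ref{thm:optimal} follow from two properties of the letter distribution of a good codebook. The first also appears in the converse of~\cite{Frey}, and the second is an information spectrum argument in the style of~\cite{HanVerdu}.

\begin{theorem}\label{thm:converse}
Let $\W$ be a family, $K\in\W$, $t\in(0,1]$ and $R'>0$. Every codebook satisfies
\[
\tv{\bar P_\C K-Q_K}\le\Delta(\C,K),\qquad
\bar P_\C D_K\le R'+\sqrt{\kappa\,\bar P_\C b_t\,\big(\Delta(\C,K)+Me^{-nR'}\big)} .
\]
\end{theorem}
\begin{proof}
Passing to the $j$th output gives $\tv{P_{\C,j}K-Q_K}\le\Delta(\C,K)$. Averaging over $j$ proves the first inequality.

For the second, we may assume $\bar P_\C b_t<\infty$. Send a uniformly chosen codeword $x_m$, call the output $Y^n$, and let $\zeta:=\frac1n\sum_ji_K(x_{m,j},Y_j)$. Then $\E\zeta=\bar P_\C D_K$, and $\E\zeta^2\le\kappa\bar P_\C b_t$ by convexity and (\ref{eq:moment}). Let $A$ be the set of $y^n$ for which $\prod_jf_K(x_{m,j},y_j)>e^{nR'}$ for some $m$. Markov's inequality gives $Q_K^{\otimes n}(A)\le Me^{-nR'}$, so
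\[
\Pr(\zeta>R')\le\Pr(Y^n\in A)\le\Delta(\C,K)+Me^{-nR'}.
\]
The claim now follows from $\E\zeta\le R'+\sqrt{\E\zeta^2\,\Pr(\zeta>R')}$.
\end{proof}

\begin{proof}[Proof of ``$\subseteq$'' in Theorems~\ref{thm:random} and~\ref{thm:optimal}]
For large $N$, let $n$ be the largest block length with $nM\le N$. Then $n\sim(\log N)/R$.

Suppose (\ref{eq:goal}) holds. Then $\E\sup_K\Delta(\C,K)\le2e^{-\gamma_1n}$ for large $n$. The letter distribution $\bar P_\C$ has the law of $\hat P_{nM}$. We take suprema and expectations in Theorem~\ref{thm:converse} and use monotonicity in $N$ and the Cauchy--Schwarz inequality:
\[
\Gamma_N(P)\le2e^{-\gamma_1n},\qquad
I_\infty(P)\le R'+\sqrt{\kappa\,Pb_t\,\big(2e^{-\gamma_1n}+Me^{-nR'}\big)} .
\]
So $\Gamma_N(P)=O(N^{-\alpha})$ for every $\alpha<\gamma_1/R$, and $I_\infty(P)\le R'$ for every $R'>R$.

Now suppose that $b_t$ is bounded and $\sup_K\Delta(\C_n,K)\le e^{-\gamma n}$ for large $n$. Let $0<\alpha<\gamma/R$ and $R'>R$. For large $N$, Theorem~\ref{thm:converse} shows that $\bar P_{\C_n}\in G_{N,\alpha}$ and $\sup_K\bar P_{\C_n}D_K\le R'+o(1)$. Hence $J\le R$.
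\end{proof}

It remains to construct the channel in Theorem~\ref{thm:continuous}(b). For each of infinitely many block lengths, it has a rare output symbol that the corresponding codebook never produces.

\begin{proof}[Proof of Theorem~\ref{thm:continuous}(b)]
Throughout, $n$ runs through the given block lengths. Let $S_n$ be the set of letters of $\C_n$ and $N:=nM$, so that $|S_n|\le N$ and $\log N\sim nR$. Define
\[
\psi_n(r):=\min\big(\lambda(r),\,n^{-1/2},\,e^{n^2}r\big),\qquad w_n(x):=\psi_n(\dist(x,S_n)).
\]
The function $\psi_n$ is nondecreasing and concave with $\psi_n(0)=0$, and hence subadditive. So $|w_n(x)-w_n(x')|\le\psi_n(|x-x'|)$. We first show
\begin{equation}\label{eq:far}
\liminf_{n\to\infty}\,nPw_n\ge\frac{\dim P}{R}.
\end{equation}
Fix $0<a<a'$, and let $r:=N^{-1/a}$ and $A_n:=\{x:P(\ball(x,2r))\le r^{a'}\}$. A ball of radius $r$ that meets $A_n$ has probability at most $r^{a'}$. So the points of $A_n$ within distance $r$ of $S_n$ have total probability at most $Nr^{a'}$, which tends to $0$. Every $x$ with $\dim(P,x)>a'$ lies in $A_n$ for all large $n$, and $\psi_n(r)=a/\log N$ for all large $n$. Letting $a'$ decrease to $a$, we conclude
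\[
\liminf_{n\to\infty}P(\{x:w_n(x)\log N\ge a\})\ge P(\{x:\dim(P,x)>a\}).
\]
Integration over $a$ and Fatou's lemma give (\ref{eq:far}).

Next, we select block lengths whose functions $w_n$ vary on separate scales. The ratio $\psi_n/\lambda$ is at most $1$ on $(0,\infty)$. For fixed $n$, it tends to $0$ as $r\to0$. For fixed $r_0>0$, it tends to $0$ uniformly on $[r_0,\infty)$ as $n\to\infty$. We can therefore choose $n_1<n_2<\dots$ recursively such that the sets $\{r>0:\psi_{n_l}(r)>2^{-l}\lambda(r)\}$ are pairwise disjoint and $c\,n_l^{-1/2}\le\theta^24^{-l}$. Define a channel with outputs $0,1,2,\dots$ by
\[
K(x,\{l\}):=c\,w_{n_l}(x)\quad(l\ge1),\qquad K(x,\{0\}):=1-\sum_{l\ge1}c\,w_{n_l}(x).
\]
For $|x-x'|\le r$, the disjointness gives
\[
\tv{K(x,\cdot)-K(x',\cdot)}\le c\sum_{l\ge1}\psi_{n_l}(r)\le c\lambda(r)\Big(1+\sum_{l\ge1}\min\Big(2^{-l},\frac{\psi_{n_l}(r)}{\lambda(r)}\Big)\Big).
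\]
The last sum tends to $0$ as $r\to0$ by dominated convergence, so $c(K)\le c$. Since $f_K(x,y)\le1/Q_K(\{y\})$, we have
\[
\E e^{i_K(X,Y)/2}\le\sum_{l\ge0}\sqrt{Q_K(\{l\})}\le1+\theta,
\]
and Jensen's inequality gives $I(P,K)\le2\theta$.

Because $w_{n_l}$ vanishes on $S_{n_l}$, the symbol $l$ never appears in the output induced by $\C_{n_l}$. Under the target distribution it appears with probability $1-(1-cPw_{n_l})^{n_l}$. Hence
\[
\Delta(\C_{n_l},K)\ge1-\exp(-c\,n_lPw_{n_l}),
\]
and (\ref{eq:far}) proves the asserted bound.

For the last statement, choose the block lengths such that $n_l^{-1/4}\le\theta^24^{-l}$, and replace $c$ by $n_l^{1/4}$ in the probability of the symbol $l$. The series converges uniformly, so $K$ is continuous in variational distance, and the information bounds are unchanged. If $\dim P>0$, then (\ref{eq:far}) gives $\Delta(\C_{n_l},K)\to1$.
\end{proof}

\end{document}
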